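\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}\def\bbD{\mathbb{D}}\def\bbT{\mathbb{T}}
\def\scrA{\mathscr{A}}\def\scrB{\mathscr{B}}\def\scrC{\mathscr{C}}
\def\scrH{\mathscr{H}}\def\scrM{\mathscr{M}}\def\scrS{\mathscr{S}}
\def\cR{\mathcal{R}}\def\cW{\mathcal{W}}\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}
\def\bx{\pmb{x}}\def\bw{\pmb{w}}\def\bv{\pmb{v}}\def\bff{\pmb{f}}
\def\wtd{\widetilde}\def\what{\widehat}
\def\HH{\mathrm{H}}\def\T{\mathrm{T}}
\def\CARE{\mbox{\sc care}}\def\DARE{\mbox{\sc dare}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
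\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Doubling in Floating-Point Arithmetic:\\
Forward Stability for Hermitian Riccati Equations\\
and Optimal Accuracy in the Critical Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of doubling algorithms assumes exact arithmetic, and the known rounding
error bounds degenerate as eigenvalues approach the unit circle. This paper develops an error
analysis that reaches the circle. Let $u$ be the unit roundoff. For the continuous- and
discrete-time algebraic Riccati equations with positive semidefinite coefficients $G$ and $H$,
we give a $Q$-doubling algorithm that uses one fixed orthogonal $Q$, a small diagonal shift
$\sigma$, and no pivoting. The shift is $u\log(1/u)$ times a polynomial in the order and the
norm of the data, and is assumed to be at most $1/2$. The algorithm costs as much per step as
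the classical one, cannot break down, and stops within $O(\log(1/u))$ steps. Its result lies,
in the Loewner order, between the exact stabilizing solutions of two equations whose data are
within $3\sigma$ of the given data. It is therefore forward stable, with no assumption of
stabilizability, detectability, or a spectral gap. For indefinite Hermitian data and for the
classical algorithms, the same kind of enclosure holds up to computable growth factors,
provided that the perturbed equations remain solvable and the iteration runs to convergence.
Finally, consider any regular pencil whose unimodular eigenvalues have even partial
multiplicities, the largest being $p$. Under the hypotheses of the exact theory, and with
constants depending on the pencil, a suitable doubling iterate has error $O(u^{1/p})$, which is
the sensitivity of the problem itself. Direct evaluation of the formulas suffices for $p=2$,
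and orthogonal elimination is used for $p>2$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The doubling algorithms of \cite{ande:1978,chfl:2005,chfl:2004}, whose theory is collected in
\cite{hull:2018}, are standard tools for the discrete- and continuous-time algebraic Riccati
equations (\DARE\ and \CARE)
\begin{subequations}\label{eq:ARE}
\begin{align}
A^{\HH}X(I+GX)^{-1}A+H-X&=0, \label{eq:DARE}\\
A^{\HH}X+XA-XGX+H&=0, \label{eq:CARE}
\end{align}
\end{subequations}
where $A,G,H\in\bbC^{n\times n}$ and $G$, $H$ are Hermitian. They compute an eigenspace of a
matrix pencil by squaring its eigenvalues again and again. Recently, Liu, Li, Xue, Li, and Lin
\cite{llxll:2026} placed the two classical algorithms, SDASF1 and SDASF2, in one family SDASFQ,
in which two unitary matrices $Q_1$ and $Q_2$ fix the coordinates. Their aim was robustness
against rounding errors. Their experiments show that a good choice of coordinates can gain
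many digits, at a considerable price in running time. Their theorems, however, concern exact
arithmetic.

Whether doubling is numerically stable is not obvious. The iteration never returns to the
data, and an error made in one step can be magnified in all later ones. Moreover, in the
critical case, when there are eigenvalues on the unit circle, the matrix to be inverted in each
step tends to a singular one \cite[Appendix~A]{llxll:2026}. About half of the digits are
typically lost in that case \cite{guim:2007}, but the convergence analyses
\cite{chcg:2009,huli:2009,llxll:2026} do not say what the computed iterates do.

The closest earlier results are as follows. Malyshev \cite{maly:1993} and Bai, Demmel, and Gu
\cite{badg:1997} analyzed the inverse-free doubling iteration. Their bounds grow like a power
of the reciprocal of the distance to the pencils with a unimodular eigenvalue. The recent
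finite-precision analyses of the related sign iteration \cite{bgks:2020,colb:2026} also need a
spectral gap, which they create by a random perturbation. Mehrmann and Poloni \cite{mepo:2012}
kept the doubling iterates bounded by permuted graph bases. For $M$-matrix equations, Nguyen
and Poloni \cite{ngpo:2015} proved an entrywise error bound for a subtraction-free
implementation (see also \cite{xuli:2017}); it contains the factor $1/(1-\delta)$, where
$\delta$ is the convergence ratio. To our knowledge, no doubling algorithm for \eqref{eq:ARE}
has been proved forward stable, and no rounding error bound covers the critical case of a
general pencil.

This paper has three goals.
\begin{enumerate}[(1)]
\item For $G,H\succeq0$, we show that speed need not be traded for robustness. One fixed pair
  $Q_1=Q_2$ serves all such equations. With a diagonal shift of order $\sigma$, and one change
  in the order of evaluation, the computed solution $\what X$ satisfies
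  \begin{equation}\label{eq:main}
  X(A,\,G+3\sigma I,\,H+\sigma I)\preceq\what X\preceq X(A,\,G+\sigma I,\,H+3\sigma I)
  \end{equation}
  (Theorem~\ref{thm:main}). Here $X(\cdot)$ is the exact stabilizing solution, and
  $\sigma\le1/2$ is $u\log(1/u)$ times a polynomial in $n$ and the norm of the data. No
  condition number enters, and \eqref{eq:main} is not a first-order estimate.
\item We prove a similar enclosure for indefinite Hermitian data and for the classical
  algorithms (Theorem~\ref{thm:encl}). Here $\sigma$ contains growth factors, the perturbed
  equations must be solvable, and the iteration must be run long enough.
\item For general pencils, we bound the error in the regular case
  (Theorem~\ref{thm:regular}). In the critical case with even partial multiplicities at most
  $p$, we prove that the computed iterates keep the linear rate $1/2$ until the error is
  $O(u^{1/p})$ (Theorem~\ref{thm:critical}). This needs the hypotheses of the exact theory
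  and, for $p>2$, orthogonal elimination.
\end{enumerate}

All three rest on one fact. The rounding errors of $k$ doubling steps amount to a perturbation
of a recurrence of length $2^k$, and the norm of that perturbation grows like $k$, not like
$2^k$. The perturbation varies in time, so it is not a perturbation of the data. For Hermitian
data, however, its effect is dominated by that of two constant perturbations.

Several ingredients are borrowed. Pencils are treated as linear relations as in
\cite{beby:2006}. Charging the errors of a recursive elimination to one large linear system is
familiar from cyclic reduction and boundary value problems \cite{amma:1994,wrig:1992}.
Contractive scattering matrices go back to Redheffer \cite{redh:1962}, and were applied to
Riccati equations in \cite{ljkf:1976}. The monotone dependence of Riccati solutions on the data
is classical \cite{laro:1995}. A diagonal shift that outweighs rounding errors is a known
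device for the Cholesky factorization \cite{rump:2006}.

Section~\ref{sec:overview} recalls the doubling step, and section~\ref{sec:fl} analyzes it in
floating-point arithmetic. Hermitian equations are treated in section~\ref{sec:herm}, the new
algorithm in section~\ref{sec:alg}, and general pencils in section~\ref{sec:general}.
Section~\ref{sec:concl} concludes. The proof for the critical case is given in
appendix~\ref{sec:crit}.

{\bf Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, and $(x,y)$ is the column vector obtained by
stacking $x$ on $y$. For a sequence $\bx=(x_t)$, $\|\bx\|$ is the $\ell^2$-norm.
$\cR(Z)$ is the column space of $Z$, $\re M=(M+M^{\HH})/2$, and $\preceq$ is the Loewner order.
$\bbT$ is the unit circle, with interior $\bbD_-$ and exterior $\bbD_+$ (including $\infty$).
We use the standard model of floating-point arithmetic with unit roundoff $u$, and ignore
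overflow and underflow. The symbol $c_N$ stands for a sufficiently large fixed polynomial in
the order $N$ of the pencil, and $c_Nu<1$ is assumed. We use the following facts from
\cite[chapters~3 and 19]{high:2002}. A product $MM'$ is computed with error at most
$c_Nu\|M\|\,\|M'\|$. Householder elimination is an exact unitary transformation of a matrix
within relative distance $c_Nu$ of its input. A linear system is solved by Householder QR with
relative backward error $c_Nu$ for each right-hand side, and the solver completes if the
condition number is below $1/(c_Nu)$.

\section{Overview of the doubling step}\label{sec:overview}
To a regular pencil $\scrA-\lambda\scrB$ of order $N=m+n$ we attach the $N$-dimensional subspace
$$
\Gamma=\{(x,y)\in\bbC^{2N}\,:\,\scrA x=\scrB y\}.
$$
An {\em orbit\/} is a sequence with $(x_t,x_{t+1})\in\Gamma$ for all $t$. Suppose that there is
no eigenvalue on $\bbT$, and let $\cX$ and $\cY$ be the eigenspaces for $\bbD_-$ and $\bbD_+$.
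By the Weierstrass form, every $x_0\in\cX$ starts exactly one $\ell^2$-orbit $(x_t)_{t\ge0}$,
and there are no other such orbits. The same holds for $\cY$ and $t\le0$. A doubling
transformation replaces $\Gamma$ by the set of all $(x,z)$ such that $(x,y)\in\Gamma$ and
$(y,z)\in\Gamma$ for some $y$.

The $Q$-standard form (SFQ) of \cite{llxll:2026} is
\begin{equation}\label{eq:SFQ}
\scrA_i=\begin{bmatrix}E_i&0\\-X_i&I_n\end{bmatrix}Q_1,\quad
\scrB_i=\begin{bmatrix}I_m&-Y_i\\0&F_i\end{bmatrix}Q_2,
\end{equation}
with unitary $Q_1$ and $Q_2$. Write
\begin{equation}\label{eq:coord}
Q_1x=(a,b),\quad Q_2z=(c,e),\quad \alpha=(a,e),\quad\beta=(c,b),
\end{equation}
where $a,c\in\bbC^m$. The subspace $\Gamma_i$ of the pencil \eqref{eq:SFQ} consists of the
pairs $(x,z)$ with
$$
\beta=S_i\alpha,\quad\mbox{where}\quad S_i=\begin{bmatrix}E_i&Y_i\\X_i&F_i\end{bmatrix}.
$$
In particular, $\dist((x,z),\Gamma_i)\le\|\beta-S_i\alpha\|$ for any $(x,z)$.

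Partition $Q_1Q_2^{\HH}=[Q_{jl}]_{j,l=1}^2$ with $Q_{11}\in\bbC^{m\times m}$, and drop the
index $i$ from the blocks of $S_i$. The formulas of SDASFQ \cite[section~4]{llxll:2026} can be
written as
\begin{equation}\label{eq:step}
S_{i+1}=D+LW^{-1}R,
\end{equation}
where
\begin{gather*}
W=Q_{22}-XQ_{12}+(Q_{21}-XQ_{11})Y,\qquad R=\big[(XQ_{11}-Q_{21})E,\;F\big],\\
L=\begin{bmatrix}E(Q_{11}Y+Q_{12})\\F\end{bmatrix},\qquad
D=\begin{bmatrix}EQ_{11}E&Y\\X&0\end{bmatrix}.
\end{gather*}
So $S_{i+1}$ is the Schur complement of $W$ in
$\scrM=\begin{bmatrix}W&-R\\L&D\end{bmatrix}$.
The choice $Q_1=Q_2$ gives SDASF1, and $m=n$ with
$Q_1Q_2^{\HH}=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ gives SDASF2.

\begin{lemma}\label{lm:residual}
Given $\xi\in\bbC^n$ and $\alpha,\beta\in\bbC^N$, define $x$ and $z$ by \eqref{eq:coord} and
let $y=Q_2^{\HH}(Ea+Y\xi,\,\xi)$. Then $\|(\xi,\alpha,\beta)\|\le\|(x,y,z)\|$ and
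$$
\dist((x,y),\Gamma_i)^2+\dist((y,z),\Gamma_i)^2\le\|\scrM(\xi,\alpha)-(0,\beta)\|^2 .
$$
\end{lemma}

\begin{proof}
The first claim holds because $\|\xi\|\le\|y\|$. Write $Q_1y=(a_2,b_2)$. The residual of
$(x,y)$ in the equation of $\Gamma_i$ is $(0,\,b-Xa-F\xi)$, and that of $(y,z)$ is
$(c-Ea_2-Ye,\,b_2-Xa_2-Fe)$. Substituting $(a_2,b_2)=Q_1Q_2^{\HH}(Ea+Y\xi,\xi)$ shows that the
three nontrivial blocks are, up to sign and order, those of $\scrM(\xi,\alpha)-(0,\beta)$.
\end{proof}

\section{Doubling in Floating-Point Arithmetic}\label{sec:fl}
From now on $S_i$, its blocks, and $\Gamma_i$ refer to the {\em computed\/} iterates, while
$\Gamma$ belongs to the exact input. We never compare a computed iterate with the exact one of
the same index, apart from finitely many initial steps in appendix~\ref{sec:crit}.

\begin{definition}\label{dfn:seq}
A triple $(x,y,z)$ is {\em $\eta$-admissible\/} for a subspace $\Gamma'$ if
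$$
\dist((x,y),\Gamma')^2+\dist((y,z),\Gamma')^2\le\eta^2\|(x,y,z)\|^2 .
$$
Subspaces $\Gamma_0,\ldots,\Gamma_k$ form an {\em $\eta$-doubling sequence\/} for $\Gamma$ if
\begin{enumerate}[(i)]
\item $\dist((x,y),\Gamma)\le\eta\|(x,y)\|$ for all $(x,y)\in\Gamma_0$, and
\item for $0\le i<k$ and each $(x,z)\in\Gamma_{i+1}$, there is a $y$ such that $(x,y,z)$ is
  $\eta$-admissible for $\Gamma_i$.
\end{enumerate}
\end{definition}

Item (i) holds if $S_0$ has error at most $\eta$. In item (ii) the vector $y$ may be huge, and
the permitted error grows with it. This is how a nearly singular $W$ is accommodated.

\subsection{Three kernels}
Once $\scrM$ has been formed, \eqref{eq:step} can be evaluated in several ways.
\begin{description}
\item[K1 (direct evaluation).] Solve $WZ=R$ by Householder QR\footnote{Gaussian elimination
  with partial pivoting does as well, with its growth factor included in $c_N$. That factor is
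  at most $2^{n-1}$, so Theorem~\ref{thm:critical} is unaffected.} and form $D+LZ$.
\item[K2 (Gaussian elimination).] Perform $n$ steps of Gaussian elimination on the whole of
  $\scrM$, with all pivots taken from the block $W$. In block terms, one triangular factor of
  $W$ is applied to $R$ and the other to $L$.
\item[K3 (orthogonal elimination).] Triangularize the first $n$ columns of
  $\begin{bmatrix}W&-R&0\\L&D&-I\end{bmatrix}$ by Householder reflections. Let $[0,V_1,V_2]$
  be the last $N$ rows of the result, and solve $V_2S_{i+1}=-V_1$ by Householder QR.
\end{description}

\begin{lemma}\label{lm:kernels}
Let $\tau=\|S_i\|$. If the step completes, then item {\rm(ii)} of Definition~{\rm\ref{dfn:seq}}
holds with
$$
\eta=\begin{cases}
c_Nu\,(1+\tau)^2(1+\|Z\|)&\mbox{for {\rm K1}},\\
c_Nu\,\big[(1+\tau)^2+g\big]&\mbox{for {\rm K2}},\\
c_Nu\,(1+\tau)^2(1+\|S_{i+1}\|)&\mbox{for {\rm K3}},
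\end{cases}
$$
where $g$ is the largest norm of an active submatrix during the elimination. For {\rm K3},
moreover, any $(\alpha,\beta)$ with $\|V_1\alpha+V_2\beta\|\le\varepsilon\|(\alpha,\beta)\|$
extends to a triple that is $(\varepsilon+c_Nu(1+\tau)^2)$-admissible for $\Gamma_i$.
\end{lemma}

\begin{proof}
We have $\|\scrM\|\le c_N(1+\tau)^2$, and $\scrM$ is formed with error at most
$c_Nu(1+\tau)^2$. By Lemma~\ref{lm:residual}, it suffices to find, for each $\alpha$ and
$\beta=S_{i+1}\alpha$, a vector $\xi$ with
$\|\scrM(\xi,\alpha)-(0,\beta)\|\le\eta\|(\xi,\alpha,\beta)\|$.

For K1, both $\|WZ-R\|$ and $\|D+LZ-S_{i+1}\|$ are at most $c_Nu(1+\tau)^2(1+\|Z\|)$. Take
$\xi=Z\alpha$.

For K2, one elimination step is the exact step followed by an error in the new active
submatrix. Entrywise, this error is at most a constant times $u$ times the sum of the moduli of
the old entry and of the rank-one update. The update is the difference of two consecutive
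active submatrices, up to that error. So the error has norm at most $c_Nug$. It does not touch
the rows and columns already eliminated, and can therefore be added to $\scrM$ instead. Hence
$S_{i+1}$ is the exact Schur complement in some $\scrM+\Delta$ with $\|\Delta\|\le\eta$ and
with a nonsingular leading block. Determine $\xi$ from the first block row of $\scrM+\Delta$.

For K3, the computed array is a unitary multiple of a matrix within $c_Nu(1+\tau)^2$ of the
exact one. After an arbitrarily small further change, its leading $n\times n$ block is
nonsingular. Choose $\xi$ so that the first $n$ rows annihilate $(\xi,\alpha,\beta)$. The
remaining rows give $V_1\alpha+V_2\beta$, which proves the last statement. Finally,
$\|V_1+V_2S_{i+1}\|\le c_Nu(1+\tau)^2(1+\|S_{i+1}\|)$.
\end{proof}

\begin{remark}\label{rk:variants}
Definition~\ref{dfn:seq} does not mention coordinates. If $Q_1$ and $Q_2$ are updated by
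permutations, as in \cite{llxll:2026}, one solves in K3 for other columns of $[V_1,V_2]$, and
the bound is the same. The argument for K3 also applies to the inverse-free iteration
\cite{badg:1997} if the rows of $[\scrA_i,\scrB_i]$ are orthonormalized by Householder
reflections in each step. It then gives $\eta=c_Nu$.
\end{remark}

\subsection{Accumulation of the errors}
For a finite or infinite sequence $\bx$, put
$$
\res(\bx)=\Big(\sum_t\dist((x_t,x_{t+1}),\Gamma)^2\Big)^{1/2}.
$$

\begin{theorem}\label{thm:pseudo}
Let $k\ge1$, $K=2^k$, and $(k+1)\eta\le1/2$. Let $\Gamma_0,\ldots,\Gamma_{k-1}$ be an
$\eta$-doubling sequence for $\Gamma$, and let $(x,y,z)$ be $\eta$-admissible for
$\Gamma_{k-1}$. Then there is a sequence $\bx=(x_0,\ldots,x_K)$ with $x_0=x$, $x_{K/2}=y$, and
$x_K=z$ such that
\begin{subequations}
\begin{align}
\res(\bx)&\le2(k+1)\eta\,\|\bx\|,\label{eq:l2}\\
\sum_{t=0}^{K-1}\dist((x_t,x_{t+1}),\Gamma)&\le33\,\eta K\max_t\|x_t\|.\label{eq:l1}
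\end{align}
\end{subequations}
In particular, if the doubling sequence continues with $\Gamma_k$, such an $\bx$ joins the two
ends of every $(x,z)\in\Gamma_k$.
\end{theorem}

\begin{proof}
We bisect $[0,K]$ repeatedly. Each current interval carries a pair of vectors, one for each of
its ends. Initially $x_0=x$, $x_K=z$, and $[0,K]$ carries $(x,z)$. For $i=k-1,\ldots,0$, do the
following on each current interval, with pair $(\wtd x,\wtd z)$.
\begin{enumerate}[(1)]
\item Choose $\wtd y$ such that $(\wtd x,\wtd y,\wtd z)$ is $\eta$-admissible for $\Gamma_i$.
  For $i=k-1$ take $\wtd y=y$. For smaller $i$ this is possible because
  $(\wtd x,\wtd z)\in\Gamma_{i+1}$. Set $x_t=\wtd y$ at the midpoint $t$, and give the pairs
  $(\wtd x,\wtd y)$ and $(\wtd y,\wtd z)$ to the two halves.
\item Replace both pairs by their orthogonal projections onto $\Gamma_i$.
\end{enumerate}
In a last round, project all $K$ pairs, which now lie in $\Gamma_0$, onto $\Gamma$.

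The {\em deviation\/} of a carried vector is its difference from the $x_t$ at its end of the
interval. Step (1) keeps the old deviations and creates only zero ones. At the finish,
$\dist((x_t,x_{t+1}),\Gamma)$ is at most the norm of the two deviations on $[t,t+1]$.

Let $\delta$ be the $\ell^2$-norm of all deviations at some moment. The list of carried pairs
has norm at most $\sqrt2\|\bx\|+\delta$, and a round of projections moves it by at most $\eta$
times its norm. After the $k+1$ rounds, therefore,
$$
\delta\le\sqrt2\,\big[(1+\eta)^{k+1}-1\big]\|\bx\|\le2(k+1)\eta\|\bx\|.
$$
This is \eqref{eq:l2}.

Now let $\delta_1$ be the sum of the norms of all deviations, and let $\mu=\max_t\|x_t\|$. The
projections are made in fewer than $2K$ groups: the two halves of an interval, or a single pair
in the last round. A group has at most four vectors. Its projection increases $\delta_1$ by at
most $2\eta(3\mu+\delta')$, where $\delta'$ is the share of the group in $\delta_1$. Hence
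finally $\delta_1\le(1+2\eta)^{k+1}\cdot12\eta K\mu\le33\eta K\mu$.
\end{proof}

\section{Hermitian Riccati Equations}\label{sec:herm}
In this section and the next, $m=n$ and $N=2n$. The matrices $G$ and $H$ need not be
semidefinite yet, and the rounding errors need not preserve any symmetry.

\subsection{A common form}
Let
$$
\scrH=\begin{bmatrix}H&A^{\HH}\\A&-G\end{bmatrix},\quad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
\Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
$$
Split $x=(x',x'')$ and $y=(y',y'')$ into halves, and define
\begin{equation}\label{eq:wv}
\begin{aligned}
w&=(x',\,y''),&v&=(x'',\,y')&&\mbox{for \DARE},\\
w&=\tfrac1{\sqrt2}(x'+y',\,x''+y''),\quad&v&=\tfrac1{\sqrt2}(x''-y'',\,y'-x')\quad&&\mbox{for \CARE}.
\end{aligned}
\end{equation}
In both cases the map $(x,y)\mapsto(w,v)$ is unitary, and the pencil of the equation is given by
$$
\Gamma=\{(x,y)\,:\,v=\scrH w\}.
$$
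For \DARE\ this is the usual symplectic pencil. For \CARE\ it is the Cayley transform of the
Hamiltonian matrix with parameter $1$; other parameters correspond to scaling the data. A
stabilizing solution is an $X$ such that there is no eigenvalue on $\bbT$ and
$\cX=\cR\big(\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]\big)$.
Expanding \eqref{eq:wv} shows that, for any two pairs $(x,y)$ and $(\wtd x,\wtd y)$,
\begin{equation}\label{eq:green}
w^{\HH}\wtd v-v^{\HH}\wtd w=x^{\HH}J\wtd x-y^{\HH}J\wtd y .
\end{equation}

Let $Q_1$ and $Q_2$ be unitary and symplectic, i.e., $Q_j^{\HH}JQ_j=J$. For real $s$, let
$\Gamma(s)$ belong to the data $\scrH+sI$, that is, to $(A,\,G-sI,\,H+sI)$. Given $\sigma>0$,
consider a primal and a dual solvability condition.
\begin{enumerate}
\item[(P)] For all $|s|\le\sigma$, the pencil of $\Gamma(s)$ is nonsingular at every point of
  $\bbT$, and its eigenspace for $\bbD_-$ is
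  $\cR\big(Q_1^{\HH}\left[\begin{smallmatrix}I\\\Phi(s)\end{smallmatrix}\right]\big)$ for some
  $\Phi(s)$.
\item[(D)] For all $|s|\le\sigma$, its eigenspace for $\bbD_+$ is
  $\cR\big(Q_2^{\HH}\left[\begin{smallmatrix}\Psi(s)\\I\end{smallmatrix}\right]\big)$ for some
  $\Psi(s)$.
\end{enumerate}
For $Q_1=I$, condition (P) says that the perturbed equations have stabilizing solutions
$\Phi(s)$. If it fails, a perturbation of norm at most $\sigma$ destroys the solution.

For a sequence $\bx$, let $\bw$ and $\bv$ be the sequences that \eqref{eq:wv} attaches to the
pairs $(x_t,x_{t+1})$, and let $\bff=(v_t-\scrH w_t)_t$.

\begin{lemma}\label{lm:halfline}
Assume {\rm(P)}. There are a linear map $\cW:\bbC^n\to\ell^2$ and a self-adjoint operator $T$ on
$\ell^2$ with $\|T\|<1/\sigma$ such that every $\ell^2$-sequence $(x_t)_{t\ge0}$, with
$Q_1x_0=(a,b)$, satisfies
\begin{equation}\label{eq:repr}
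\bw=\cW a+T\bff,\qquad b-\Phi(0)a=\cW^*\bff .
\end{equation}
The matrices $\Phi(s)$ are Hermitian, and
\begin{equation}\label{eq:width}
\Phi(\sigma)-\Phi(0)\succeq\frac\sigma2\,\cW^*\cW,\qquad
\Phi(0)-\Phi(-\sigma)\succeq\frac\sigma2\,\cW^*\cW .
\end{equation}
If {\rm(D)} holds as well, every $\ell^2$-sequence $(x_t)_{t\le0}$ with $Q_2x_0=(c,0)$ satisfies
$\|\bw\|\le\|\bff\|/\sigma$.
\end{lemma}

\begin{proof}
Fix $|s|\le\sigma$. Given $a$ and $\bff\in\ell^2$, the equations $v_t-(\scrH+sI)w_t=f_t$,
$t\ge0$, have exactly one $\ell^2$-solution whose $Q_1x_0$ has first block $a$, and it depends
boundedly on $(a,\bff)$. Indeed, extend $\bff$ by zero and solve on all integers by Fourier
transform, which is possible because the pencil is nonsingular on $\bbT$. Then add an
$\ell^2$-orbit to correct $a$. By (P), exactly one orbit does this, which also gives
uniqueness. Let $T_s$ be the map $\bff\mapsto\bw$ for $a=0$, and let $T=T_0$. Let $\cW a$ be
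the sequence $\bw$ for $s=0$ and $\bff=0$. The first equation in \eqref{eq:repr} follows by
linearity.

Take two solutions for $s=0$ and sum \eqref{eq:green} over $t\ge0$. Since $\scrH$ is Hermitian
and $Q_1$ is symplectic,
$$
\langle\bw,\wtd\bff\rangle-\langle\bff,\wtd\bw\rangle=a^{\HH}\wtd b-b^{\HH}\wtd a .
$$
The choice $a=\wtd a=0$ shows that $T=T^*$. The choice $\bff=0$ gives
$\wtd b-\Phi(0)^{\HH}\wtd a=\cW^*\wtd\bff$. For $\wtd\bff=0$ this says that $\Phi(0)$ is
Hermitian, and so the second equation in \eqref{eq:repr} is proved.

A solution for the parameter $s$ with right-hand side $\bff$ is a solution for the parameter
$0$ with right-hand side $\bff+s\bw$, and conversely. Hence $T_s=T(I+sT_s)$ and
$T=T_s(I-sT)$, so that $I+sT_s$ is the inverse of $I-sT$. Thus $I-sT$ is invertible for all
real $|s|\le\sigma$. As $T$ is self-adjoint, $\|T\|<1/\sigma$.

An $\ell^2$-orbit of $\Gamma(s)$ has $\bff=s\bw$, so \eqref{eq:repr} gives
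$$
\Phi(s)-\Phi(0)=s\,\cW^*(I-sT)^{-1}\cW .
$$
The spectrum of $I-sT$ lies in $(0,2)$, whence $(I-sT)^{-1}\succeq\frac12I$. This proves
\eqref{eq:width}.

For the last claim, repeat the construction of $T$ and the estimate of its norm on $t\le0$,
with (D) and the boundary condition $e=0$. That condition again makes the boundary term from
\eqref{eq:green} vanish.
\end{proof}

\subsection{The enclosure}
\begin{theorem}\label{thm:encl}
Let $\Gamma_0,\ldots,\Gamma_k$, $k\ge1$, be an $\eta$-doubling sequence for $\Gamma$, with
$\Gamma_k$ in SFQ for unitary symplectic $Q_1$ and $Q_2$. Let $\nu\ge\max\{1,\|\scrH\|\}$ and
\begin{equation}\label{eq:sigma}
27\nu^2(k+1)\eta\le\sigma\le1 .
\end{equation}
Assume {\rm(P)}, and assume that either
\begin{enumerate}[{\rm(a)}]
\item $\|E_k\|\le\eta$, or
\item {\rm(D)} holds and $2^k\ge\eta^{-2}$.
\end{enumerate}
Then
$$
\Phi(-\sigma)\preceq\re X_k\preceq\Phi(\sigma),\qquad
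\|X_k-\Phi(0)\|\le\min_{\pm}\|\Phi(\pm\sigma)-\Phi(0)\| .
$$
\end{theorem}

\begin{proof}
Since $(x,y)\mapsto(w,v)$ is unitary, every $\ell^2$-sequence on a half-line satisfies
\begin{equation}\label{eq:convert}
\|\bff\|\le\sqrt2\,\nu\res(\bx),\qquad
\|\bx\|\le\|(\bw,\bv)\|\le\sqrt2\,\nu\|\bw\|+\|\bff\| .
\end{equation}
Fix $a\in\bbC^n$. The vectors $x=Q_1^{\HH}(a,X_ka)$ and $z=Q_2^{\HH}(E_ka,0)$ form a pair in
$\Gamma_k$. Let $\bx=(x_0,\ldots,x_K)$ join them as in Theorem~\ref{thm:pseudo}. Put
$\varepsilon=(k+1)\eta$, so that $\eta\le\varepsilon/2$.

We first construct a sequence $\bx^+=(x_0,\ldots,x_j,0,0,\ldots)$ with
\begin{equation}\label{eq:head}
\res(\bx^+)\le3\varepsilon\|\bx^+\| .
\end{equation}
In case (a), take $j=K$. The only new nonzero pair is $(z,0)$, and $\|z\|\le\eta\|x\|$. So
\eqref{eq:head} follows from \eqref{eq:l2}.

In case (b), choose $j$ with $\|x_j\|\le\|\bx\|/\sqrt K\le\eta\|\bx\|$, and let
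$\bx^-=(\ldots,0,0,x_j,\ldots,x_K)$. Both $\res(\bx^+)$ and $\res(\bx^-)$ are at most
$\frac52\varepsilon\|\bx\|$. The last statement of Lemma~\ref{lm:halfline} applies to $\bx^-$.
Together with \eqref{eq:convert} and \eqref{eq:sigma}, it gives
$$
\|\bx^-\|\le\Big(\frac{\sqrt2\,\nu}\sigma+1\Big)\sqrt2\,\nu\cdot\frac52\varepsilon\|\bx\|
\le\frac{5(2+\sqrt2)}{54}\|\bx\|\le\frac12\|\bx\| .
$$
Hence $\|\bx^+\|\ge\frac{\sqrt3}2\|\bx\|$, and \eqref{eq:head} follows because $5/\sqrt3<3$.

Now let $\bw$ and $\bff$ belong to $\bx^+$. By \eqref{eq:convert}, \eqref{eq:head}, and
\eqref{eq:sigma},
$$
\|\bff\|\le3\sqrt2\,\nu\varepsilon\big(\sqrt2\,\nu\|\bw\|+\|\bff\|\big)
\le\frac{2\sigma}9\|\bw\|+\frac{\sqrt2}9\|\bff\| ,
$$
so $\|\bff\|\le\frac\sigma3\|\bw\|$. The first equation in \eqref{eq:repr} then gives
$\|\bw\|\le\|\cW a\|+\frac13\|\bw\|$, and therefore $\|\bff\|\le\frac\sigma2\|\cW a\|$. By the
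second equation, for every $a_1\in\bbC^n$,
$$
\big|a_1^{\HH}\big(X_k-\Phi(0)\big)a\big|=|\langle\cW a_1,\bff\rangle|
\le\frac\sigma2\,\|\cW a_1\|\,\|\cW a\| .
$$
Taking $a_1=a$ and using \eqref{eq:width} proves the enclosure. Maximizing over unit vectors
$a$ and $a_1$ gives $\|X_k-\Phi(0)\|\le\frac\sigma2\|\cW^*\cW\|$, and \eqref{eq:width} proves
the norm bound.
\end{proof}

\begin{remark}
Take $Q_1=Q_2=I$ and the kernel K1. Theorem~\ref{thm:encl} then says that SDASF1 is forward
stable up to the factor $\max_i(1+\|S_i\|)^2(1+\|Z\|)$ of Lemma~\ref{lm:kernels} and the error
of its initialization. This factor can be monitored during the run, like the growth factor of
Gaussian elimination. It is large when the solution is large, which is the situation that
motivated \cite{llxll:2026,mepo:2012}.
\end{remark}

\section{A $Q$-Doubling Algorithm Without Growth}\label{sec:alg}
Suppose now that $G,H\succeq0$. We remove the growth factors and the conditions (P) and (D) by
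shifting the data and using the orthogonal symplectic matrix
\begin{equation}\label{eq:Q}
Q_1=Q_2=Q:=\frac1{\sqrt2}\begin{bmatrix}I&I\\-I&I\end{bmatrix}.
\end{equation}
In these coordinates a solution $X$ is represented by $\Phi=(X-I)(X+I)^{-1}$.

\subsection{Initialization}
Replace $G$ and $H$ by $G+2\sigma I$ and $H+2\sigma I$, that is, replace $\scrH$ by
$\scrH_\sigma=\scrH+2\sigma\Sigma$. Then $\re(\Sigma\scrH_\sigma)\succeq2\sigma I$. So
$\|(I+\Sigma\scrH_\sigma)^{-1}\|\le1$, and we can define
\begin{equation}\label{eq:cayley}
\scrC=2(I+\Sigma\scrH_\sigma)^{-1}-I=(I-\Sigma\scrH_\sigma)(I+\Sigma\scrH_\sigma)^{-1}.
\end{equation}
The equation $v=\scrH_\sigma w$ is equivalent to $w-\Sigma v=\scrC(w+\Sigma v)$. With
$Qx=(a,b)$ and $Qy=(c,e)$, we find from \eqref{eq:wv} that
$$
\begin{aligned}
w+\Sigma v&=\sqrt2\,(a,\,e),&w-\Sigma v&=\sqrt2\,(-b,\,c)&&\mbox{for \DARE},\\
w+\Sigma v&=(a-e,\,a+e),\quad&w-\Sigma v&=(c-b,\,c+b)\quad&&\mbox{for \CARE}.
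\end{aligned}
$$
The shifted pencil therefore has the SFQ
\begin{equation}\label{eq:S0}
S_0=J\scrC\quad\mbox{for \DARE},\qquad S_0=Q\scrC Q^{\T}\quad\mbox{for \CARE}.
\end{equation}
Let $\nu\ge\max\{1,\|\scrH_\sigma\|\}$. For every $w$,
$$
\|(I+\Sigma\scrH_\sigma)w\|^2-\|(I-\Sigma\scrH_\sigma)w\|^2\ge8\sigma\|w\|^2
\ge\frac{2\sigma}{\nu^2}\|(I+\Sigma\scrH_\sigma)w\|^2 .
$$
Consequently
\begin{equation}\label{eq:margin}
\|\scrC\|\le1-\sigma/\nu^2 .
\end{equation}

\subsection{The doubling iteration}
When $\|S_i\|$ is close to $1$, the matrix $W=I-X_iY_i$ can be nearly singular and $W^{-1}R$
can be large. The kernel K2 never forms that product.

\begin{lemma}\label{lm:contraction}
Let $Q_1=Q_2$ and $\|S_i\|+c_Nu<1$. Then {\rm K2} without pivoting completes, $g\le2$, and
$\|S_{i+1}\|\le\|S_i\|+c_Nu$.
\end{lemma}

\begin{proof}
We have $\scrM=\diag(I_n,0)+\diag(-I_n,I_N)\,\scrS$, where
$$
\scrS=\begin{bmatrix}XY&XE&F\\EY&E^2&Y\\F&X&0\end{bmatrix}.
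$$
Let $\rho=\|S_i\|<1$. If $(c_1,b)=S_i(a,\xi)$ and $(c,b_2)=S_i(c_1,e)$, then
$\scrS(\xi,a,e)=(b_2,c,b)$. Adding the inequalities
$$
\|c_1\|^2+\|b\|^2\le\rho^2(\|a\|^2+\|\xi\|^2),\qquad
\|c\|^2+\|b_2\|^2\le\|c_1\|^2+\rho^2\|e\|^2
$$
shows that $\|\scrS\|\le\rho$.

An exact elimination step keeps the relation between $\scrM$ and $\scrS$, with $n$ reduced by
one. Its pivot is $1-s_{11}$, and it replaces
$$
\scrS=\begin{bmatrix}s_{11}&s_{12}\\s_{21}&\scrS_{22}\end{bmatrix}
\quad\mbox{by}\quad
\scrS'=\scrS_{22}+\frac{s_{21}s_{12}}{1-s_{11}} .
$$
If $\|\scrS\|<1$, the pivot is nonzero. For any vector $h$, the scalar
$\gamma=s_{12}h/(1-s_{11})$ satisfies $\scrS(\gamma,h)=(\gamma,\scrS'h)$. Hence
$|\gamma|^2+\|\scrS'h\|^2\le\|\scrS\|^2(|\gamma|^2+\|h\|^2)$, and so $\|\scrS'\|\le\|\scrS\|$.

As long as $\|\scrS\|<1$, the active submatrix of $\scrM$ and the update $\scrS'-\scrS_{22}$
thus have norms at most $2$. The rounding error of the step is then $O(\sqrt Nu)$ in norm,
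however small the pivot is. The errors of forming $\scrM$ and of the $n$ steps add up to at
most $c_Nu$. By induction, the computed $\scrS$ has norm at most $\rho+c_Nu<1$ throughout, and
its final value is $S_{i+1}$.
\end{proof}

\begin{algorithm}[t]
\caption{Contractive $Q$-doubling for \DARE\ and \CARE}\label{alg:CQDA}
\begin{algorithmic}[1]
\REQUIRE $A$, $G\succeq0$, $H\succeq0$, and $\nu\ge1+\|\scrH\|$;
\ENSURE an approximation to $\Phi=(X-I)(X+I)^{-1}$.
\STATE $k=\lceil2\log_2(1/u)\rceil$, \ $\eta=c_N\nu u$, \ $\sigma=27\nu^2(k+1)\eta$;
\STATE compute $S_0$ from \eqref{eq:cayley} and \eqref{eq:S0}, inverting by Householder QR;
\FOR{$i=1,\ldots,k$}
\STATE compute $S_i$ from $S_{i-1}$ by K2 with $Q_1Q_2^{\HH}=I$ and no pivoting;
\STATE leave the loop if the computed Frobenius norm of $E_i$ is at most $\eta/2$;
\ENDFOR
\RETURN the last $X_i$.
\end{algorithmic}
\end{algorithm}

The complete procedure is Algorithm~\ref{alg:CQDA}. A step takes $8n^3$ operations to form
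$\scrM$ and $\frac{38}3n^3$ to eliminate, to leading order. The total of $\frac{62}3n^3$ is
about the cost of a step of SDASF1 when symmetry is not exploited.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:DARE} or \eqref{eq:CARE} with any $A$ and any $G,H\succeq0$. Suppose that
the shift $\sigma=O\big(c_N\nu^3u\log(1/u)\big)$ of Algorithm~{\rm\ref{alg:CQDA}} is at most
$1/2$. Then the following hold in floating-point arithmetic.
\begin{enumerate}[{\rm(a)}]
\item The algorithm does not break down, and $\|S_i\|<1$ for all $i$.
\item The equations with data $(A,\,G+3\sigma I,\,H+\sigma I)$ and
  $(A,\,G+\sigma I,\,H+3\sigma I)$ have stabilizing solutions $X_-$ and $X_+$.
\item Let $\what\Phi$ be the Hermitian part of the output. The matrix
  $\what X=(I+\what\Phi)(I-\what\Phi)^{-1}$ that it represents satisfies
  $X_-\preceq\what X\preceq X_+$. Consequently, for every Hermitian $X$,
  \begin{equation}\label{eq:forward}
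  \|\what X-X\|\le\max\big\{\|X_--X\|,\,\|X_+-X\|\big\}.
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\|\scrH_\sigma\|\le\nu$. The matrix inverted in \eqref{eq:cayley} has norm at most
$2\nu$, and its inverse has norm at most $1$. So $S_0$ is computed with error at most $\eta$.
By \eqref{eq:margin}, $\|S_0\|\le1-27(k+1)\eta+\eta$. By Lemma~\ref{lm:contraction}, each of
the at most $k$ steps completes and adds at most $\eta$ to this norm. This proves (a). By
Lemma~\ref{lm:kernels}, with $\tau<1$ and $g\le2$, the iterates form an $\eta$-doubling
sequence for the shifted data $\scrH_\sigma$.

Next we verify (P) and (D) for $\scrH_\sigma$. For $Qx=(a,b)$ let
$$
\varphi(x)=\|a\|^2-\|b\|^2=2\re\big((x')^{\HH}x''\big).
$$
By \eqref{eq:wv}, $\varphi(x)-\varphi(y)=2\re(w^{\HH}\Sigma v)$. For $|s|\le\sigma$ we have
$\re(\Sigma(\scrH_\sigma+sI))\succeq\sigma I$. Hence
$$
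\varphi(x)-\varphi(y)\ge2\sigma\|w\|^2>0\quad\mbox{for all nonzero $(x,y)\in\Gamma(s)$}.
$$
This excludes $y=\omega x$ with $|\omega|=1$, so the pencil is nonsingular on $\bbT$. Following
the decaying orbits forward and backward, we see that $\varphi$ is positive definite on the
eigenspace for $\bbD_-$ and negative definite on that for $\bbD_+$. The form $\varphi$ has
signature $(n,n)$, and the two dimensions add up to $2n$. So both equal $n$, the first
eigenspace is a graph over $a$, and the second is a graph over $b$. This proves (P) and (D),
with $\|\Phi(s)\|<1$. Item (b) follows with
$X_\pm=(I+\Phi(\pm\sigma))(I-\Phi(\pm\sigma))^{-1}$.

If the loop is left early, case (a) of Theorem~\ref{thm:encl} applies. Otherwise
$2^k\ge u^{-2}\ge\eta^{-2}$ and case (b) applies. Either way,
$$
-I\prec\Phi(-\sigma)\preceq\what\Phi\preceq\Phi(\sigma)\prec I .
$$
The map $\Phi\mapsto2(I-\Phi)^{-1}-I$ preserves the Loewner order on $\Phi\prec I$, so
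$X_-\preceq\what X\preceq X_+$. Subtracting $X$ and comparing extreme eigenvalues gives
\eqref{eq:forward}.
\end{proof}

\begin{remark}
In \eqref{eq:forward}, take for $X$ the stabilizing solution or, in the critical case, the
maximal solution, whenever it exists. The error is then no larger than the effect of a
perturbation of norm $3\sigma$ in $G$ and $H$. This is forward stability, whether the solution
depends on the data in a Lipschitz or only in a H\"older way. The algorithm needs no knowledge
of the eigenvalues on or near $\bbT$, or of their Jordan structure. A \CARE\ can always be
scaled so that $\nu=2$.
\end{remark}

\section{General Matrix Pencils}\label{sec:general}
We now drop all symmetry and allow $m\ne n$.

\subsection{The regular case}
Normalize $[\scrA,\scrB]$ to have orthonormal rows, so that
$\dist((x,y),\Gamma)=\|\scrA x-\scrB y\|$. Suppose that
$$
d=\min_{\omega\in\bbT}\sigma_{\min}(\scrA-\omega\scrB)>0
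$$
and that $\cX$ has dimension $m$, with $0<m<N$. Let $[U,U_\bot]$ be unitary with $\cR(U)=\cX$.
The generalized Schur form provides matrices $M$ and $M_\bot$, both of spectral radius less
than $1$, such that $\scrA U=\scrB UM$ and $U_\bot^{\HH}x=M_\bot U_\bot^{\HH}y$ for all
$(x,y)\in\Gamma$. Put
$$
h=\Big\|\sum_{t\ge0}(M^t)^{\HH}M^t\Big\|^{1/2},\qquad
h_\bot=\Big\|\sum_{t\ge0}M_\bot^t(M_\bot^t)^{\HH}\Big\|^{1/2}.
$$

\begin{theorem}\label{thm:regular}
Let $\Gamma_0,\ldots,\Gamma_k$, $k\ge1$, be an $\eta$-doubling sequence for $\Gamma$, with
$\Gamma_k$ in SFQ and $\|E_k\|\le\eta$. If $15(k+1)\eta h_\bot\le d$, then every
$x\in\cR\big(Q_1^{\HH}\left[\begin{smallmatrix}I\\X_k\end{smallmatrix}\right]\big)$ satisfies
$$
\dist(x,\cX)\le9(k+1)\eta\,h\,h_\bot\,\|x\| .
$$
\end{theorem}

\begin{proof}
Since $d\le\sqrt2$ and $h_\bot\ge1$, Theorem~\ref{thm:pseudo} applies. As in case (a) of
Theorem~\ref{thm:encl}, the vector $x$ starts a finitely supported sequence $\bx$ with
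$r:=\res(\bx)\le3(k+1)\eta\|\bx\|$. Let $b_t=U_\bot^{\HH}x_t$. Then
$b_t-M_\bot b_{t+1}=f_t-M_\bot g_t$, where $\sum_t\|(f_t,g_t)\|^2\le r^2$. Summing gives
$$
\dist(x,\cX)=\|b_0\|=\Big\|\sum_{t\ge0}\big(M_\bot^tf_t-M_\bot^{t+1}g_t\big)\Big\|
\le\sqrt2\,h_\bot r .
$$
Subtract from $\bx$ the orbit $(UM^tU^{\HH}x)_{t\ge0}$, whose norm is at most $h\|x\|$, and
extend the difference by zero to $t<0$. The resulting sequence has residual at most
$r+\|b_0\|\le\frac52h_\bot r$. By Parseval's identity, its norm is at most
$\frac52h_\bot r/d\le\frac12\|\bx\|$. Hence $\|\bx\|\le2h\|x\|$, and the claim follows from
$6\sqrt2<9$.
\end{proof}

\begin{remark}\label{rk:alias}
Without symmetry, $hh_\bot$ cannot be replaced by the condition number of $\cX$. Let $\scrB=I$
and $\scrA=\diag(\rho,-1/\rho)$, with $\rho<1$ close to $1$. The eigenvalues are far apart, so
$\cX$ is well conditioned, while $hh_\bot=1/(1-\rho^2)$. An error $\eta$ in the $(2,1)$ entry
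of $\scrA^2$, followed by exact doubling, gives an $\eta$-doubling sequence. It tilts $\cX$ by
the slope $\eta/(\rho^{-2}-\rho^2)\approx\eta hh_\bot/2$.
\end{remark}

\subsection{The critical case}
Suppose that the regular pencil $\scrA-\lambda\scrB$ has eigenvalues on $\bbT$, that all their
partial multiplicities are even, and that the largest is $p$. Let $\cX$ now be the sum of the
eigenspace for $\bbD_-$ and the span of the first halves of the Jordan chains on $\bbT$. Define
$\cY$ in the same way from $\bbD_+$. As in the exact theory
\cite[Appendix~A]{llxll:2026}, we assume that
\begin{equation}\label{eq:crit-hyp}
\cX=\cR\Big(Q_1^{\HH}\begin{bmatrix}I_m\\\Phi\end{bmatrix}\Big),\qquad
\cY=\cR\Big(Q_2^{\HH}\begin{bmatrix}\Psi\\I_n\end{bmatrix}\Big),
\end{equation}
that the pencil is in SFQ, and that SDASFQ does not break down in exact arithmetic.

\begin{theorem}\label{thm:critical}
Under these assumptions, let $S_0$ be stored with error $O(u)$. Use the kernel {\rm K3} or, if
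$p=2$, the kernel {\rm K1}. There are constants $c_0,C>0$, depending on the pencil and on
$Q_1,Q_2$ but not on $u$ or $k$, such that the following hold for all sufficiently small $u$.
\begin{enumerate}[{\rm(a)}]
\item As long as $2^k\le c_0u^{-1/p}$, the computed iteration does not break down, and
  $$
  \|X_k-\Phi\|+\|Y_k-\Psi\|+\|E_k\|+\|F_k\|\le C\,2^{-k}.
  $$
  The last such iterate has error $O(u^{1/p})$.
\item Some perturbation of the pencil of norm at most $u$, which keeps the partial
  multiplicities on $\bbT$ even, moves $\cX$ by at least $c_0u^{1/p}$.
\end{enumerate}
\end{theorem}

For $p=2$, the theorem shows that SDASF1, SDASF2, and SDASFQ, evaluated directly, reach half of
the working digits, although $W$ approaches a singular matrix. It makes no claim about the
iterates beyond the stated range. The proof is in appendix~\ref{sec:crit}.

\section{Conclusions}\label{sec:concl}
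The rounding errors of a doubling algorithm perturb the underlying recurrence by an amount
proportional to the number of doubling steps. For Hermitian Riccati equations, two constant
perturbations of the data dominate their effect. When $G$ and $H$ are semidefinite, a fixed
$Q$-standard form, a small shift, and Gaussian elimination without pivoting give an algorithm
that cannot break down and is forward stable, in the critical case too, at the usual cost per
step. For general critical pencils with even partial multiplicities, and under the hypotheses
of the exact theory, doubling reaches the accuracy $u^{1/p}$ that the data allow.

Some limits should be noted. We have proved forward stability, not backward stability, and the
perturbations are normwise. For indefinite data the bounds for SDASFQ contain growth factors.
Without symmetry, Remark~\ref{rk:alias} shows that small errors in each step do not imply
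forward stability. The shift in Algorithm~\ref{alg:CQDA} comes from worst-case constants, and
we have not tested how far it can be reduced in practice.

\appendix
\section{Error Analysis: Critical Case}\label{sec:crit}
Put $q=p/2$. The letter $C$ denotes constants that depend only on the pencil and on $Q_1,Q_2$.
The scaling in the next proof plays the role of the estimates for powers of Jordan blocks in
\cite{huli:2009}.

\begin{lemma}\label{lm:jordan}
There are constants $K_0$, $c_1>0$, and $C$ with the following property. If $K\ge K_0$ and
$\eta K^p\le c_1$, then every sequence $x_0,\ldots,x_K$ that satisfies \eqref{eq:l1} obeys
$$
\max_t\|x_t\|\le CK^{q-1}\|(x_0,x_K)\|,\qquad
\dist(x_0,\cX)+\dist(x_K,\cY)\le\frac CK\|(x_0,x_K)\| .
$$
\end{lemma}

\begin{proof}
Pass to the coordinates of the Weierstrass form, which changes norms by bounded factors. The
recurrence splits into
$$
x^-_{t+1}=M_-x^-_t+r^-_t,\qquad x^+_t=M_+x^+_{t+1}+r^+_t ,
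$$
where $M_\pm$ have spectral radii less than $1$, and one recurrence
$y_{t+1}=(\omega I+B)y_t+r_t$ for each Jordan block on $\bbT$. Here $B$ is the upper shift
matrix of some order $2l\le p$. Let $\theta=\|(x_0,x_K)\|$ and $\mu=\max_t\|x_t\|$, and let $r$
be the sum of the norms of all residual terms. By \eqref{eq:l1}, $r\le C\eta K\mu$.

The powers of $M_\pm$ decay geometrically, so
\begin{equation}\label{eq:hyp}
\max_t\|x_t^\pm\|\le C(\theta+r),\qquad\|x^+_0\|+\|x^-_K\|\le C(\theta/K+r).
\end{equation}

For a Jordan block, put $\wtd y_t=\diag(1,K,\ldots,K^{2l-1})\,y_t$. Then
$$
\wtd y_{t+1}=(\omega I+B/K)\,\wtd y_t+\wtd r_t,\qquad\sum_t\|\wtd r_t\|\le K^{2l-1}r .
$$
For $0\le t\le K$ we have $\|(\omega I+B/K)^t\|\le3$, and
$\omega^{-K}(\omega I+B/K)^K\to\exp(B/\omega)$ as $K\to\infty$. The upper right $l\times l$
block of $\exp(B)$ is nonsingular, because a polynomial of degree less than $2l$ that vanishes
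to order $l$ at both $0$ and $1$ is zero. By a diagonal similarity, the same holds for
$\exp(B/\omega)$. For $K\ge K_0$, the lower half of $\wtd y_0$ is therefore bounded by a
constant times the sum of $K^{2l-1}r$ and the norms of the upper halves of $\wtd y_0$ and
$\wtd y_K$. Those upper halves have norm at most $K^{l-1}\theta$. Hence
\begin{equation}\label{eq:scaled}
\max_t\|\wtd y_t\|\le C\big(K^{l-1}\theta+K^{2l-1}r\big).
\end{equation}

Since $\|y_t\|\le\|\wtd y_t\|$, the bounds \eqref{eq:hyp} and \eqref{eq:scaled} give
$\mu\le CK^{q-1}\theta+C\eta K^p\mu$. For small $c_1$ the last term is absorbed. This proves
the first claim, and it shows that $r\le C\eta K^q\theta$.

By \eqref{eq:scaled}, the lower halves of $y_0$ and $y_K$ have norm at most
$$
CK^{-l}\big(K^{l-1}\theta+K^{2l-1}r\big)\le C\big(K^{-1}+\eta K^{p-1}\big)\theta\le C\theta/K .
$$
As $q\le p-1$, \eqref{eq:hyp} gives the same bound for $x_0^+$ and $x_K^-$. These are exactly
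the components of $x_0$ outside $\cX$ and of $x_K$ outside $\cY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
(a) Let $S_\infty=\left[\begin{smallmatrix}0&\Psi\\\Phi&0\end{smallmatrix}\right]$. Decrease
$c_1$ so that $\eta K^p\le c_1$, with $K=2^k$, implies $(k+1)\eta\le1/2$. Suppose that
$\Gamma_0,\ldots,\Gamma_{k-1}$ is an $\eta$-doubling sequence, that $K\ge K_0$, and that
$\eta K^p\le c_1$. Let $(x,y,z)$ be any triple that is $\eta$-admissible for $\Gamma_{k-1}$,
with coordinates \eqref{eq:coord}. By Theorem~\ref{thm:pseudo}, Lemma~\ref{lm:jordan}, and
\eqref{eq:crit-hyp},
\begin{equation}\label{eq:cone1}
\|\beta-S_\infty\alpha\|\le\frac CK\|(\alpha,\beta)\|,\qquad
\|y\|\le CK^{q-1}\|(\alpha,\beta)\| .
\end{equation}
Hence there are $k_1$ and $\tau$, independent of $\eta$, such that for $k>k_1$ all these
triples satisfy
\begin{equation}\label{eq:cone2}
\|\beta\|\le\tau\|\alpha\|,\qquad\mbox{and}\quad\|y\|\le\tau\|\alpha\|\quad\mbox{if $p=2$}.
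\end{equation}

The exact iteration does not break down. So for small $u$ the first $k_1$ computed steps
complete, and they tend to the exact ones as $u\to0$. Enlarge $\tau$ so that it bounds
$\|S_i\|$ and $\|Z\|$ in these steps. Now put $\eta=C_1u$, with $C_1$ much larger than
$c_N(1+\tau)^2(1+\sqrt N\tau)$ and large enough to cover the error in $S_0$. We show by
induction that, as long as $\eta K^p\le c_1$, step $k$ completes, extends the $\eta$-doubling
sequence, and gives $\|S_k\|\le\tau$. For $k\le k_1$ this follows from
Lemma~\ref{lm:kernels}. Let $k>k_1$.

Consider K3. By the last statement of Lemma~\ref{lm:kernels} and by \eqref{eq:cone2},
$$
\|V_1\alpha+V_2\beta\|\le\frac\eta2\|(\alpha,\beta)\|\quad\mbox{implies}\quad
\|\beta\|\le\tau\|\alpha\| .
$$
Taking $\alpha=0$ gives $\sigma_{\min}(V_2)>\eta/2$, so the solver completes. By its backward
stability, the $j$th computed column $\beta$ and the $j$th unit vector $\alpha$ satisfy the
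premise. Thus $\|S_k\|\le\sqrt N\tau$.

Consider K1 with $p=2$, and let $\what W$ and $\what R$ be the computed blocks. Suppose that
$\|\what W\xi-\what R\alpha\|\le\frac\eta2\|(\xi,\alpha)\|$. With $\beta=L\xi+D\alpha$,
Lemma~\ref{lm:residual} yields an $\eta$-admissible triple, and \eqref{eq:cone2} gives
$\|\xi\|\le\|y\|\le\tau\|\alpha\|$. As before, $\sigma_{\min}(\what W)>\eta/2$, the solver
completes, and $\|Z\|\le\sqrt N\tau$.

In both cases Lemma~\ref{lm:kernels} shows that $\Gamma_k$ extends the $\eta$-doubling
sequence. So \eqref{eq:cone1} and \eqref{eq:cone2} apply to $\beta=S_k\alpha$ for every
$\alpha$. They give $\|S_k\|\le\tau$, which completes the induction, and
$\|S_k-S_\infty\|\le C/K$. For $k\le k_1$ the latter bound holds after enlarging $C$. Any
$c_0\le(c_1/C_1)^{1/p}$ is suitable.

(b) In the Weierstrass form, choose a block $\omega I+B$ of order $p$. For small $\delta>0$,
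the numbers
$$
\mu_j=\mathrm{i}\,\omega\,\delta\exp\big(\mathrm{i}\pi(2j+1)/p\big),\qquad0\le j<p,
$$
are the $p$th roots of one number of modulus $\delta^p$. Add that number to the lower left
entry of the block. The eigenvalues become $\omega+\mu_j$, and
$\re(\mu_j/\omega)=-\delta\sin(\pi(2j+1)/p)$. For small $\delta$, those with $j<q$ lie in
$\bbD_-$ and the others in $\bbD_+$.

Let $P$ and $P'$ be the orthogonal projectors onto the part of $\cX$ in this block before and
after the perturbation. The trace of the block, restricted to that part, changes by
$\sum_{j<q}\mu_j$, whose modulus is at least $\delta\sin(\pi/p)$. This trace is also the trace
of the product of the projector and the block, so it changes by at most
$C(\|P'-P\|+\delta^p)$. As $p\ge2$, it follows that $\|P'-P\|\ge\delta/C$ for small $\delta$.
The other blocks are unchanged. Take $\delta^p$ to be a small multiple of $u$ and return to
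the original coordinates.
\end{proof}

\end{document}
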